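# One Report Is Enough: Removing Interaction under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that allocates jobs, ad slots or goods under local differential privacy (LDP) must decide what to ask each participant. The best question depends on the competitors, on the feasibility constraint and on earlier answers, and it can pay to return to the same participant several times. We show that all of this can be traded for a constant factor in the privacy parameter, and we determine that factor.

First, for independent real types with known priors, we give an explicit $2\varepsilon$-LDP randomization of an agent's percentile. In every allocation problem with increasing differences, one such report per agent yields at least the expected welfare of the best fully interactive $\varepsilon$-LDP protocol. The factor $2$ cannot be lowered.

Second, suppose that each agent's values are linear in $d$ features of her type. Then one report with parameter $\min\{(4d+7)\varepsilon,\ (1+d/2)\varepsilon+O(d)\}$ lets the platform simulate every fully interactive $\varepsilon$-LDP protocol exactly, with the same transcript law and the same posterior expected values. The coefficient $1+d/2$ is optimal, even for reports tailored to the problem and against two-round protocols.

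These bounds do not depend on the number of agents, the number of rounds, the priors or the constraint.

## 1 Introduction

Allocation starts with questions. An employer asks whether a candidate clears a bar, and an auctioneer asks whether a bidder will pay the current price. The right bar or price is set by the rest of the market. Without privacy constraints this dependence is harmless: a participant can hand over her type once, and the platform can answer any later question on her behalf.

Local differential privacy removes this option. Everything a participant says must be almost equally likely under all of her possible types, so the budget spent on one question is unavailable for the next. It then seems that each market needs its own reporting scheme, and that participants must stay connected while the platform works out what to ask.

Azize, Molina, Richard and Perchet (2026) make this dependence explicit for optimal stopping. Their optimal online policy applies randomized response to whether a value exceeds the continuation value, so it changes with the arrival order and with the priors of later agents. They prove that adapting to earlier reports does not help online. Their offline benchmark, the private prophet, uses non-interactive reports. They leave open how to compute it, and whether a single mechanism can serve at every step.

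Offline, interaction does help, already for two uniform values (Proposition 6.4). The true private optimum therefore ranges over conversations of arbitrary length. We ask:

> *Can one private report, sent before the market is known, replace every private conversation the platform might want to have? How much more privacy does it cost?*

**Contributions.** Call a reporting mechanism *universal* if it depends only on $\varepsilon$, the agent's own prior and the class of her valuations.

1. **An explicit universal mechanism at twice the budget.** The agent adds reflected uniform noise to her percentile, and with probability $e^{-\varepsilon}$ sends pure noise instead. This report is $2\varepsilon$-LDP. For every feasibility constraint and all valuations with increasing differences, it is worth at least as much as any fully interactive $\varepsilon$-LDP protocol (Theorem 4.1). At the doubled budget, this answers both questions of Azize et al. mentioned above.

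2. **Exact simulation in every dimension.** If values are linear in $d$ features, a universal report with parameter $(1+d/2)\varepsilon+O(d)$ suffices to simulate any $\varepsilon$-LDP protocol exactly, and so does one with parameter $(4d+7)\varepsilon$ (Theorem 5.1). The same theorem removes interaction from inference among $d+1$ hypotheses, with no extra users and no error (Corollary 5.4).

3. **Matching lower bounds.** The coefficients $2$ and $1+d/2$ are optimal for universal mechanisms (Theorem 6.2). The second remains optimal for mechanisms designed for one given problem (Theorem 6.3). For large $\varepsilon$, interaction is thus worth exactly a factor $1+d/2$ in the worst case.

**Table 1. Budget that one report per agent needs to match every $\varepsilon$-LDP protocol.** Here $C$ is an absolute constant. The last three rows are new.

| Setting | Sufficient | Necessary | Reference |
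|---|---|---|---|
| Binary types | $\varepsilon$ | $\varepsilon$ | Kairouz et al. (2014) |
| Increasing differences, universal | $2\varepsilon$ | $2\varepsilon-3$ | Theorems 4.1, 6.2 |
| Dimension $d$, universal | $(1+\frac d2)\varepsilon+Cd$ | $(1+\frac d2)(\varepsilon-4)$ | Theorems 5.1, 6.2 |
| Dimension $d$, tailored | $(1+\frac d2)\varepsilon+Cd$ | $(1+\frac d2)(\varepsilon-d-4)$ | Theorems 5.1, 6.3 |

## 2 Related Work

The closest earlier result is due to Kairouz, Oh and Viswanath (2014). When each party holds one bit, non-interactive randomized response is optimal among all interactive protocols, for every objective. They expected exact optimality to fail for larger inputs. Vadhan and Wang (2021) show that an interactive pure-DP mechanism, restricted to two inputs, is a post-processing of randomized response. Our simulator borrows from these works the idea of inverting the noise by a signed combination of likelihoods. The new difficulty is that types may be continuous, and the cost must not grow with their number.

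In general, interaction can reduce the number of users exponentially (Kasiviswanathan et al., 2011; Joseph, Mao and Roth, 2020). Joseph et al. (2019) convert fully interactive protocols into sequential ones by adding users, and show that non-interactive tests have optimal sample complexity for two convex hypotheses. In an allocation problem the agents cannot be replaced by fresh samples, so we fix the population and pay in $\varepsilon$.

Universal optimality originates in the central model. The geometric mechanism serves all Bayesian consumers of a count with monotone losses (Ghosh, Roughgarden and Sundararajan, 2012) or supermodular payoffs (Schmutte and Yoder, 2022). Exact universality fails for sums and histograms (Brenner and Nissim, 2014). In the local model, Kairouz, Oh and Viswanath (2016) describe the optimal channel for a given utility, and a recent preprint (arXiv:2612.08562) studies releases to decision makers with unknown utilities. Our explicit mechanism is a relative of the piecewise and square wave mechanisms (Wang et al., 2019; Li et al., 2020). Its reflected component is the diagonal band distribution of Cooke and Waij (1986).

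The proofs use several known tools: marginal value curves in quantile space (Bulow and Roberts, 1989), separately concave potentials for conversations (Aumann and Hart, 1986), separation arguments in the style of Strassen (1965), noise shaped like a convex body (Hardt and Talwar, 2010), and the polytope approximation theorem of Naszódi, Nazarov and Ryabogin (2020).

## 3 Model

**Notations.** Fix $\varepsilon>0$ and write $\theta=e^\varepsilon$. All spaces are standard Borel and all functions are measurable. On any domain, $\mathcal K$ is the cone of functions $g\ge0$ such that $g(x)\le\theta g(x')$ for all $x,x'$.

### 3.1 Interactive Local Differential Privacy

Agent $i\in[n]$ holds a type $x_i\in\mathcal X_i$. A *mechanism* $Q$ maps a type to a random report. It is $\varepsilon$-LDP if $Q(S\mid\cdot)\in\mathcal K$ for every event $S$.

A *protocol* is a rooted tree of finite depth with countable branching. At each internal node, one agent chooses a child at random, with a law that depends on her type. Agents may speak any number of times. The leaf reached is the *transcript* $T$. Public coins are messages whose law ignores the type. Private coins kept between rounds add nothing, because an agent can resample them given her type and the messages so far.

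The protocol is $\varepsilon$-LDP if changing one type changes the probability of each leaf by a factor at most $\theta$. This is the fully interactive model.

Let $g_{i,h}(x_i)$ be the product of the probabilities of agent $i$'s messages on the path to node $h$. Then

$$\Pr(\text{reach }h\mid x_1,\dots,x_n)=\prod_{i=1}^n g_{i,h}(x_i).\tag{1}$$

Delete the nodes that no input reaches. Summing the privacy inequality over the leaves below $h$ shows that $g_{i,h}\in\mathcal K$. At the root, all these functions equal $1$. If agent $i$ speaks at $h$ and $h'$ ranges over the children of $h$, then

$$\sum_{h'}g_{i,h'}=g_{i,h},\qquad g_{j,h'}=g_{j,h}\quad(j\ne i).\tag{2}$$

### 3.2 Bayesian Allocation under Local Differential Privacy

An *allocation problem* consists of a finite outcome set $O$, independent types $X_i\sim F_i$ with known laws, and integrable valuations $v_i(o,X_i)$. Any feasibility constraint is encoded in $O$. We use three benchmarks.

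- The non-private prophet obtains $\mathcal M=\mathbb E\max_o\sum_i v_i(o,X_i)$.
- Given independently generated reports $Z_i\sim Q_i(\cdot\mid X_i)$, the best expected welfare is
$$L(Q_{1:n})=\mathbb E\max_{o}\sum_i\mathbb E[v_i(o,X_i)\mid Z_i].$$
Its supremum over $\varepsilon$-LDP mechanisms is $\mathcal L_\varepsilon$.
- The supremum of expected welfare over $\varepsilon$-LDP protocols, with an outcome attached to each leaf, is $\mathcal I_\varepsilon$.

Rounding reports to finitely many values approximates $L$, by martingale convergence. Hence $\mathcal L_\varepsilon\le\mathcal I_\varepsilon\le\mathcal M$. For $O=[n]$ and $v_i(o,x)=x\mathbf 1\{o=i\}$, the value $\mathcal L_\varepsilon$ is the private prophet of Azize et al. (2026).

A valuation has **increasing differences** if $\mathcal X_i$ is a closed subset of $\mathbb R$ and the outcomes can be listed as $o_0,\dots,o_J$ so that each $v_i(o_k,\cdot)-v_i(o_{k-1},\cdot)$ is non-decreasing. The list may depend on the agent. This covers all single-parameter valuations $x\,\alpha_i(o)$, multi-unit demand with marginal values increasing in the type, and estimation of the type under a convex loss in the error.

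A valuation has **dimension $d$** if all the functions $v_i(o,\cdot)$ lie in a given space $V_i$ spanned by the constants and $d$ integrable features. Single-parameter agents have dimension $1$. Additive bidders for $d$ items, and agents to be matched to one of $d$ items, have dimension $d$. The features of one agent may be arbitrarily correlated.

## 4 A Universal Mechanism for Increasing Differences

Let $a=1/(1+\theta)$ be the error probability of randomized response. An agent with prior $F$ and type $x$ runs the following **reflected mechanism** $Q^{\mathrm{ref}}$.

1. She draws her percentile $U$ uniformly from $[F(x^-),F(x)]$.
2. With probability $1/\theta$, she reports a uniform $Z\in[0,1]$.
3. Otherwise she draws $\xi$ uniformly from $[-a,a]$ and reports $Z=\operatorname{fold}(U+\xi)$, where $\operatorname{fold}(y)=\min(|y|,2-y)$.

Given $U=u$, the report has density

$$k(u,z)=\frac1\theta+\frac{\theta^2-1}{2\theta}\Big(\mathbf 1\{|u-z|\le a\}+\mathbf 1\{u+z<a\}+\mathbf 1\{u+z>2-a\}\Big).\tag{3}$$

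At most two of the indicators equal one, so $1/\theta\le k\le\theta$. The mechanism is therefore $2\varepsilon$-LDP. Under the prior, $U$ is uniform and $X=F^{-1}(U)$ almost surely. Since $k$ is symmetric, $Z$ is uniform too.

**Theorem 4.1.** *For every $\varepsilon>0$ and every allocation problem whose valuations have increasing differences,*

$$\mathcal I_\varepsilon\le L(Q_1^{\mathrm{ref}},\dots,Q_n^{\mathrm{ref}}).$$

In the proof we treat $U_i\in(0,1)$ as the type. Composing with $F_i^{-1}$ preserves increasing differences and membership in $\mathcal K$.

### 4.1 One report answers every binary question

The same report reproduces the error rates of randomized response at all thresholds. As a result, its upper tails are at least as informative as any $\varepsilon$-LDP bit.

**Lemma 4.2.** *Let $U$ be uniform and let $Z$ have conditional density (3).*

*(i) For $s\in(0,1)$ and $z_s=a+(1-2a)s$,*
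$$\Pr(Z>z_s\mid U\le s)=\Pr(Z\le z_s\mid U>s)=a.$$

*(ii) Suppose that $f$ and $1-f$ lie in $\mathcal K$, and let $q=\int_0^1f$. For every non-decreasing integrable $\psi$,*
$$\int_0^1\psi f\le\mathbb E\big[\psi(U)\mathbf 1\{Z>1-q\}\big].$$

*Proof sketch (full proof in Appendix A.1).* Part (i) is a computation. For (ii) it suffices to take $\psi=\mathbf 1_{(s,1)}$. The right side is then concave in $q$. Privacy bounds the left side by two line segments, and by (i) these are chords of the concave curve.

### 4.2 From one question to a conversation

We cannot simply replace each agent's messages by one optimal question, because the right question depends on what the others reveal later. We instead bound the remaining value of a conversation by a potential. For $g\in\mathcal K$, write $|g|=\int_0^1g$.

**Lemma 4.3.** *Fix a valuation $v$ with increasing differences. To each non-zero $g\in\mathcal K$ one can associate functions $y^g(o,\cdot)$ on $(0,|g|)$, for $o\in O$, with the following properties. For $c\in\mathbb R^O$, put*
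$$H(g,c)=\int_0^{|g|}\max_o\big(y^g(o,t)+c(o)\big)\,dt.$$

*(a) We have $\int_0^{|g|}y^g(o,\cdot)=\int_0^1v(o,\cdot)g$. Moreover $\int_0^{|g|}\max_o|y^g(o,\cdot)|\le\int_0^1\bar v g$, for an integrable $\bar v$ that does not depend on $g$.*

*(b) If $g=\sum_l g_l$ is a countable sum of non-zero elements of $\mathcal K$, then $\sum_lH(g_l,c)\le H(g,c)$.*

*(c) We have $H(1,c)\le\mathbb E\max_o\big(\mathbb E[v(o,U)\mid Z]+c(o)\big)$.*

*Proof sketch (full proof in Appendix A.2).* For each increment of $v$, consider the most value that a part of $g$ of mass $q$ can capture, when that part and its complement both stay in $\mathcal K$. This is a concave curve in $q$, and its slope is the corresponding increment of $y^g$. Parts of the $g_l$ add up to a part of $g$, which gives (b). Lemma 4.2 gives (c).

*Proof of Theorem 4.1.* Fix an $\varepsilon$-LDP protocol. For each node $h$, define

$$\Phi(h)=\int_{\prod_i(0,|g_{i,h}|)}\ \max_o\sum_i y_i^{g_{i,h}}(o,t_i)\ dt_1\cdots dt_n.$$

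The bound in (a) makes all the sums and integrals below absolutely convergent.

Let $h$ be a leaf with outcome $o$. Using $o$ in the maximum, (a) and (1) give

$$\Phi(h)\ge\mathbb E\Big[\mathbf 1\{T=h\}\sum_iv_i(o,U_i)\Big].$$

Now let agent $i$ speak at $h$. Fix $(t_j)_{j\ne i}$ and put $c=\sum_{j\ne i}y_j^{g_{j,h}}(\cdot,t_j)$. Apply (b) to the decomposition (2) and integrate over $(t_j)_{j\neq i}$. This gives $\sum_{h'}\Phi(h')\le\Phi(h)$. By induction on the depth, the expected welfare of the protocol is at most $\Phi(\text{root})$.

At the root, the $t_i$ are independent uniform variables. Replace $y_i^1(\cdot,t_i)$ by $\mathbb E[v_i(\cdot,U_i)\mid Z_i]$, one agent at a time. At each step, condition on the other agents' terms and call their sum $c$. By (c), the expected maximum does not decrease. After $n$ steps it equals $L(Q^{\mathrm{ref}}_{1:n})$. ∎

### 4.3 Consequences for prophet inequalities

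Let $\mathcal W_\varepsilon$ be the optimal online $\varepsilon$-LDP stopping value.

**Corollary 4.4.** *In the single-item problem, the reflected reports satisfy*
$$\mathcal L_\varepsilon\le\mathcal I_\varepsilon\le\mathbb E\max_i\mathbb E[X_i\mid Z_i]\le\mathcal L_{2\varepsilon}.$$
*In every fixed arrival order, optimal stopping on the same reports earns at least $\mathcal W_\varepsilon$.*

*Proof.* The first claim follows from Theorem 4.1. For the second, Azize et al. (2026, Section 4.1) show that $\mathcal W_\varepsilon=W_1$, where $W_{n+1}=0$ and $W_i$ is the maximum of $\mathbb E\max(\mathbb E[X_i\mid Z_i'],W_{i+1})$ over $\varepsilon$-LDP reports $Z_i'$. By Theorem 4.1 with one agent, the reflected report does at least as well in each of these steps. The recursion is monotone in $W_{i+1}$, so backward induction concludes. ∎

All agents apply the same channel to their percentiles. The offline platform only has to compute $n$ posterior means and select the largest.

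## 5 Exact Simulation in Dimension $d$

We now drop the order structure and ask for a stronger conclusion: the platform should be able to run the original protocol by itself. For $d\ge1$, set

$$\varepsilon_d=\min\Big\{(4d+7)\varepsilon,\ \Big(1+\frac d2\Big)\varepsilon+Cd\Big\},$$

where $C$ is a sufficiently large absolute constant.

**Theorem 5.1.** *For each $i$, let $V_i\subset L^1(F_i)$ contain the constants and have dimension at most $d+1$. There are $\varepsilon_d$-LDP mechanisms $Q_i$, each depending only on $(F_i,V_i,\varepsilon)$, with the following property. For every $\varepsilon$-LDP protocol, the platform can generate from the reports $Z_{1:n}$ a random leaf $\widetilde T$ such that*

$$\mathbb E\Big[\mathbf 1\{\widetilde T=h\}\prod_if_i(X_i)\Big]=\mathbb E\Big[\mathbf 1\{T=h\}\prod_if_i(X_i)\Big]\tag{4}$$

*for all leaves $h$ and all $f_i\in V_i$.*

Taking all $f_i=1$ shows that $\widetilde T$ has the law of $T$. Taking one $f_i=v_i(o,\cdot)$ shows that each agent has the same posterior expected values after each transcript. In particular, for valuations of dimension $d$,

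$$\mathcal I_\varepsilon\le L(Q_{1:n})\le\mathcal L_{\varepsilon_d}.$$

### 5.1 A reduction to private contamination

Suppose that an agent reports her true type with probability $1-1/\theta$, and a draw from a fixed law $\nu$ otherwise. For continuous types this is not LDP for any parameter. The next proposition gives a private mechanism that no function in $V$ can tell apart from it, for a suitable $\nu$.

**Proposition 5.2.** *Let $X\sim F$ take values in $\mathcal X$, and let $V\subset L^1(F)$ contain the constants and have dimension at most $d+1$. There are an $\varepsilon_d$-LDP mechanism with report $Z\in\mathcal X$ and a probability measure $\nu$ on $\mathcal X$ such that, for all $f\in V$ and all bounded $g$,*

$$\mathbb E[f(X)g(Z)]=\Big(1-\frac1\theta\Big)\mathbb E[f(X)g(X)]+\frac1\theta\,\mathbb E[f(X)]\int g\,d\nu.\tag{5}$$

*Proof of Theorem 5.1.* Apply Proposition 5.2 to each agent, and define

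$$\tilde g_{i,h}(z)=\frac{\theta g_{i,h}(z)-\int g_{i,h}\,d\nu_i}{\theta-1}.$$

These functions are non-negative because $g_{i,h}\in\mathcal K$. They equal $1$ at the root, and they satisfy (2) by linearity.

The platform walks down the tree. When agent $i$ is due to speak at $h$, it moves to the child $h'$ with probability $\tilde g_{i,h'}(Z_i)/\tilde g_{i,h}(Z_i)$. It never enters a node where the denominator vanishes. Given the reports, it reaches $h$ with probability $\prod_i\tilde g_{i,h}(Z_i)$.

By (5), $\mathbb E[f_i(X_i)\tilde g_{i,h}(Z_i)]=\mathbb E[f_i(X_i)g_{i,h}(X_i)]$. Multiplying over the independent agents and using (1) gives (4). ∎

### 5.2 Private randomization of a convex body

By duality, Proposition 5.2 reduces to a geometric statement with no prior in it.

**Lemma 5.3.** *Let $B\subset\mathbb R^{d+1}$ be non-empty, compact and convex. There are a point $b_0\in B$, a measure $\lambda$ on $B$ and a kernel $G$ from $B$ to $B$ such that, for all $b\in B$,*

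$$\lambda\le G(\cdot\mid b)\le e^{\varepsilon_d}\lambda,\qquad\int b'\,G(db'\mid b)=\Big(1-\frac1\theta\Big)b+\frac{b_0}\theta.$$

*Proof sketch (full proof in Appendix B.1).* Inscribe in $B$ a polytope that approximates it to relative accuracy $1/(2\theta)$. About $\theta^{d/2}$ vertices suffice. Round the input to a random vertex without bias, and apply randomized response over the vertices, which costs another factor $\theta$. For small $\varepsilon$, use uniform noise on $B$ instead.

*Proof sketch of Proposition 5.2 (full proof in Appendix B.2).* Identity (5) is linear in the mechanism and in $\nu$. If it had no solution, a separating functional would give a bounded map $y$ from types to $\mathbb R^{d+1}$ whose contraction by $1-1/\theta$ no private mechanism can reproduce in mean. Lemma 5.3, applied to the convex hull of the range of $y$, reproduces it.

### 5.3 Consequences for inference and computation

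**Corollary 5.4.** *Let $\mathcal P$ be a family of distributions whose linear span has dimension at most $d+1$, for example $d+1$ hypotheses and their mixtures. There is one $\varepsilon_d$-LDP mechanism with the following property. For every $n$ and every $\varepsilon$-LDP protocol, the platform can generate from the $n$ reports a leaf that has the law of $T$ whenever the types are independent with laws in $\mathcal P$.*

*Proof.* Let $F$ be the average of a maximal linearly independent subfamily of $\mathcal P$. Let $V$ be the span of the densities $dP/dF$ for $P\in\mathcal P$. It contains the constants. Apply (4) with $f_i$ equal to the density of the law of the $i$-th type. ∎

**Remark 5.5.** The simulator reads $Z_i$ only when agent $i$ would have spoken, so it turns online policies into online policies. For a finite type space, the mechanism of Proposition 5.2 can be found by a linear program with $O(|\mathcal X|^2)$ variables, since (5) and the privacy constraints are linear.

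## 6 Tight Lower Bounds

All our lower bounds rest on a limit to the resolution of one report.

**Lemma 6.1.** *Let $X$ be uniform on $[0,1]^d$ and let $Z$ be an $\varepsilon'$-LDP report. Then*

$$\frac1d\,\mathbb E\big\|X-\mathbb E[X\mid Z]\big\|^2\ge\frac1{18}e^{-2\varepsilon'/(d+2)}.$$

*If $d=1$, every estimator also satisfies $\mathbb E|X-\hat x(Z)|\ge\frac14e^{-\varepsilon'/2}$.*

The proof is in Appendix C.1. To turn estimation error into lost welfare, note that $\int_0^1\max(x,t)\,dt=(1+x^2)/2$ for $x\in[0,1]$. With $\hat X_j=\mathbb E[X_j\mid Z]$, this gives

$$\int_0^1\mathbb E\big[\max(X_j,t)-\max(\hat X_j,t)\big]\,dt=\frac12\,\mathbb E(X_j-\hat X_j)^2.\tag{6}$$

### 6.1 The price of universality

**Theorem 6.2.** *Let $Q$ be an $\varepsilon'$-LDP mechanism for one agent with the uniform prior on $[0,1]^d$.*

*(i) If $d=1$ and $L(Q)\ge\mathcal I_\varepsilon$ for all valuations with increasing differences, then $\varepsilon'\ge2\varepsilon-3$.*

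*(ii) If $L(Q)\ge\mathcal I_\varepsilon$ for all valuations affine in the type, then $\varepsilon'\ge(1+d/2)(\varepsilon-4)$.*

*Proof.* We use problems with two outcomes and values in $[0,1]$. Randomized response on the better outcome gives $\mathcal M-\mathcal I_\varepsilon\le1/\theta$, and hence $\mathcal M-L(Q)\le1/\theta$.

For (i), let the two values be $\mathbf 1\{x>s\}$ and $\mathbf 1\{x\le s\}$. Averaging the loss over $s$ gives

$$\frac1\theta\ge\mathbb E\int_0^1\min\big(\Pr(X\le s\mid Z),\Pr(X>s\mid Z)\big)\,ds=\mathbb E\big|X-\operatorname{median}(X\mid Z)\big|\ge\frac14e^{-\varepsilon'/2}.$$

The claim follows since $\log16<3$.

For (ii), let the two values be $x_j$ and a constant $t$. Average over $j\in[d]$ and $t\in[0,1]$. By (6) and Lemma 6.1, $1/\theta\ge e^{-2\varepsilon'/(d+2)}/36$. The claim follows since $\log36<4$. ∎

### 6.2 The price of interaction

In Theorem 6.2 the mechanism fails because it does not know the price $t$. If the price is made of other agents' private values, knowing the problem no longer helps.

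**Theorem 6.3.** *For all $d\ge1$ and $\varepsilon>0$, there is an allocation problem with valuations of dimension at most $d$ in which $\mathcal L_{\varepsilon'}\ge\mathcal I_\varepsilon$ implies*

$$\varepsilon'\ge\Big(1+\frac d2\Big)(\varepsilon-d-4).$$

*This holds even if $\mathcal I_\varepsilon$ is restricted to two-round protocols in which each agent speaks once.*

*Proof sketch (full proof in Appendix C.2).* An additive bidder competes for each of $d$ items against a group whose members hold the binary digits of a uniform price. An interactive protocol first reads the digits and then asks the bidder for her demand. A non-interactive report must serve all prices at once, so (6) applies.

Interaction also helps in the setting of Azize et al. (2026), once the decision is made offline.

**Proposition 6.4.** *For one item and two independent uniform values on $[0,1]$,*

$$\mathcal M-\mathcal I_\varepsilon\le9e^{-4\varepsilon/5},\qquad\mathcal M-\mathcal L_\varepsilon\ge\tfrac1{36}e^{-2\varepsilon/3}.$$

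The proof, in Appendix C.3, uses a protocol with three messages.

## 7 Conclusion and Future Work

With known independent priors, private reporting can be separated from the design of the market. Each agent sends one report, and the platform then does at least as well as with any tailored $\varepsilon$-LDP conversation. The cost is a factor $2$ in the privacy parameter for increasing differences, and asymptotically a factor $1+d/2$ in dimension $d$. Neither can be improved.

Three questions remain. Our lower bounds concern large $\varepsilon$, and we do not claim that the factor $4d+7$ has the right dependence on $d$ when $\varepsilon$ is small. For a single item and tailored reports, our results place the asymptotic price of interaction between $6/5$ and $3/2$. Finally, the simulator relies on pure privacy to keep its probabilities non-negative, so approximate and concentrated privacy need a different argument.

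## A Missing proofs of Section 4

### A.1 Proof of Lemma 4.2

**Part (i).** Since $z_s\in[a,1-a]$, folding almost surely does not change whether $U+\xi$ exceeds $z_s$. For $u\le s$ we have $u+a-z_s\le2as\le2a$. Therefore

$$\Pr(U\le s,\ U+\xi>z_s)=\int_0^s\frac{(u-(1-2a)s)^+}{2a}\,du=as^2.$$

Using $1-a=\theta a$ and $1-2a=(\theta-1)a$, we get

$$\Pr(Z>z_s\mid U\le s)=\frac{1-z_s}\theta+\frac{\theta-1}\theta\,as=a.$$

The other equality follows from the symmetry $(u,z)\mapsto(1-u,1-z)$, because $1-z_s=z_{1-s}$.

**Part (ii).** Let $D(u)=\Pr(Z>1-q\mid U=u)-f(u)$. This function is bounded and has integral zero. By Fubini's theorem,

$$\int_0^1\psi D=\int_{\mathbb R}\Big(\int_{\{\psi>t\}}D\Big)\,dt.$$

The sets $\{\psi>t\}$ are upper intervals, so it suffices to treat $\psi=\mathbf 1_{(s,1)}$ with $s\in(0,1)$. Put $\Gamma(q)=\Pr(U>s,\ Z>1-q)$ and $\beta=\int_s^1f$. We must show that $\beta\le\Gamma(q)$.

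We first check that $\Gamma$ is concave. By the symmetry of (3),

$$\Pr(U>s\mid Z=z)=\frac{1-s}\theta+\frac{\theta^2-1}{2\theta}\int_{z-a}^{z+a}\mathbf 1\{\operatorname{fold}(y)>s\}\,dy.$$

This is non-decreasing in $z\in[0,1]$, because $\operatorname{fold}(z+a)\ge|z-a|=\operatorname{fold}(z-a)$. As $Z$ is uniform, $\Gamma$ is concave.

We have $\Gamma(0)=0$ and $\Gamma(1)=1-s$. By (i), at the point $q_s=1-z_s=as+(1-a)(1-s)$ we have $\Gamma(q_s)=(1-a)(1-s)$.

Suppose that $q\le q_s$. Since $f\in\mathcal K$, its averages satisfy $\beta/(1-s)\le\theta(q-\beta)/s$. Rearranging and using concavity,

$$\beta\le q\,\frac{\theta(1-s)}{s+\theta(1-s)}=q\,\frac{\Gamma(q_s)}{q_s}\le\Gamma(q).$$

Suppose that $q\ge q_s$. Since $1-f\in\mathcal K$, its average on $(0,s)$ is at most $\theta$ times its average on $(s,1)$. Rearranging and using concavity,

$$1-s-\beta\ge(1-q)\,\frac{1-s}{1-s+\theta s}=(1-q)\,\frac{\Gamma(1)-\Gamma(q_s)}{1-q_s}\ge\Gamma(1)-\Gamma(q).$$

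In both cases $\beta\le\Gamma(q)$. ∎

### A.2 Proof of Lemma 4.3

List the outcomes so that $\psi_k=v(o_k,\cdot)-v(o_{k-1},\cdot)$ is non-decreasing for $k=1,\dots,J$. For $q\in[0,|g|]$, define

$$R_k^g(q)=\sup\Big\{\int_0^1\psi_kf:\ f\in\mathcal K,\ g-f\in\mathcal K,\ \int_0^1f=q\Big\}.$$

The choice $f=qg/|g|$ is feasible. Since $\mathcal K$ is convex, $R^g_k$ is concave. Its endpoint values are $0$ and $\int\psi_kg$. It is continuous at the endpoints, because $0\le f\le g$, the function $g$ is bounded and $\psi_k$ is integrable. Hence $R_k^g(q)=\int_0^qr_k^g$ for a non-increasing function $r_k^g$. Set

$$y^g(o_j,t)=\frac1{|g|}\int_0^1v(o_0,\cdot)g+\sum_{k\le j}r_k^g(t).$$

**Property (a).** The identity follows from the endpoint values. For the bound, note that $\max R_k^g\le\int\psi_k^+g$. Thus

$$\int_0^{|g|}|r_k^g|=2\max R_k^g-R_k^g(|g|)\le\int_0^1|\psi_k|g,$$

and we may take $\bar v=|v(o_0,\cdot)|+\sum_k|\psi_k|$.

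**A formula for $H$.** Put $\Delta_k=c(o_k)-c(o_{k-1})$. We claim that

$$H(g,c)=\int_0^1\big(v(o_0,\cdot)+c(o_0)\big)g+\max_{|g|\ge q_1\ge\dots\ge q_J\ge0}\ \sum_k\big(R_k^g(q_k)+\Delta_kq_k\big).\tag{7}$$

Given such $q_k$, select at $t$ the outcome with index $\#\{k:t<q_k\}$. Integrating the value of this selection gives the expression on the right for these $q_k$. This proves "$\ge$".

Conversely, let $j(t)$ be the largest maximizing index at $t$. Suppose that $t<t'$ and $j(t)<j(t')$. The sum of $r_k^g+\Delta_k$ over $j(t)<k\le j(t')$ is non-negative at $t'$, hence also at $t$. This contradicts the choice of $j(t)$. So $j$ is non-increasing, and up to finitely many points it is one of the selections above. This proves (7).

**Property (b).** For each $l$, take maximizers $q_k^l$ in (7) for $g_l$. Their sums $q_k=\sum_lq_k^l$ are feasible for $g$. If $f_l$ is feasible in the definition of $R_k^{g_l}(q_k^l)$, then $\sum_lf_l$ is feasible in that of $R_k^g(q_k)$, because $\mathcal K$ is closed under convergent sums. Taking $f_l$ within $\eta2^{-l}$ of optimal and letting $\eta\to0$ gives

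$$\sum_lR_k^{g_l}(q_k^l)\le R_k^g(q_k).$$

The other terms of (7) are additive, so (b) follows.

**Property (c).** Take maximizers $q_k$ in (7) for $g=1$. On seeing $Z$, select the outcome $o$ with index $\#\{k:Z>1-q_k\}$. The expectation of $v(o,U)+c(o)$ under this rule is

$$\int_0^1v(o_0,\cdot)+c(o_0)+\sum_k\Big(\mathbb E\big[\psi_k(U)\mathbf 1\{Z>1-q_k\}\big]+\Delta_kq_k\Big).$$

By Lemma 4.2(ii) and (7), this is at least $H(1,c)$. The best rule based on $Z$ does no worse. ∎

## B Missing proofs of Section 5

### B.1 Proof of Lemma 5.3

We use the following theorem of Naszódi, Nazarov and Ryabogin (2020).

> There is an absolute constant $C_0\ge1$ with the following property. For every convex body $B\subset\mathbb R^k$ with centroid at the origin and every $\alpha\in(0,1/2)$, some polytope $P$ with at most $C_0^k\alpha^{-(k-1)/2}$ vertices satisfies $(1-\alpha)B\subset P\subset B$.

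The lemma is invariant under translation and trivial if $B$ is a point. We therefore work in the affine hull of $B$, whose dimension is at most $k=d+1$, and place the centroid at the origin. We give two constructions, one for each term in $\varepsilon_d$.

**First construction.** Define $\gamma,\tau\in(0,1)$ by

$$\frac\gamma{1-\gamma}=(k+1)(\theta-1),\qquad1-\tau=\frac k{(k+1)\theta}.$$

Then $\gamma\tau=1-1/\theta$. Let $Y$ be uniform on $B$. Output $\tau b+(1-\tau)Y$ with probability $\gamma$, and $Y$ otherwise. The output lies in $B$ and has mean $(1-1/\theta)b$, so we take $b_0=0$.

Its density with respect to the uniform law on $B$ lies between $1-\gamma$ and $1-\gamma+\gamma(1-\tau)^{-k}$. The ratio of these bounds is

$$1+(k+1)(\theta-1)\theta^k\Big(1+\frac1k\Big)^k\le\theta^k\big(1+e(k+1)(\theta-1)\big)\le\theta^{k+e(k+1)}\le\theta^{4d+7},$$

where the second inequality is Bernoulli's.

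**Second construction.** Take $P$ as in the theorem with $\alpha=1/(2\theta)$. It has $N\le C_0^{d+1}(2\theta)^{d/2}$ vertices. Using a fixed triangulation of $P$, write $(1-\alpha)b$ as a convex combination of vertices.

Let $\beta=1/(2\theta-1)$. With probability $1-\beta$, output a vertex drawn according to this combination. Otherwise output a uniform vertex. Since $(1-\beta)(1-\alpha)=1-1/\theta$, the mean is $(1-1/\theta)b+\beta\bar p$, where $\bar p$ is the average of the vertices. The point $b_0=\theta\beta\bar p$ lies in $B$, because $\theta\beta\le1$ and $0\in B$.

Each vertex has probability between $\beta/N$ and $1$. The ratio of these bounds is at most $2\theta N$, and $\log(2\theta N)\le(1+d/2)\varepsilon+Cd$. ∎

### B.2 Proof of Proposition 5.2

Write $\theta'=e^{\varepsilon_d}$.

**Step 1: reduction to the sphere.** Let $\mathbf f=(1,f_1,\dots,f_d)$ list functions that span $V$. The vector $w(x)=\mathbf f(x)/\|\mathbf f(x)\|$ lies in the unit sphere $S\subset\mathbb R^{d+1}$. Let $m$ be the image under $w$ of the finite measure $\|\mathbf f\|\,dF$, and let $\bar w=\int w\,m(dw)=\mathbb E\,\mathbf f(X)$.

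Let $\mathcal A$ be the set of triples $(\pi,\lambda,\nu_0)$ of non-negative measures on $S\times S$, $S$ and $S$ such that:

- $\nu_0$ is a probability measure;
- the first marginal of $\pi$ is $m$;
- $m\otimes\lambda\le\pi\le\theta'\,m\otimes\lambda$.

These conditions force $1/\theta'\le\lambda(S)\le1$. Thus $\mathcal A$ is non-empty, convex and weak-\* compact. We claim that some triple in $\mathcal A$ satisfies the following identity between $\mathbb R^{d+1}$-valued measures in the variable $w'$:

$$\int_{w\in S}w\,\pi(dw,dw')-\frac{\bar w}\theta\,\nu_0(dw')=\Big(1-\frac1\theta\Big)w'\,m(dw').\tag{8}$$

**Step 2: separation.** The left side of (8) is a weak-\* continuous linear function of the triple, so its range is convex and compact. Suppose that this range misses the right side. By the Hahn–Banach theorem, there is a continuous $y:S\to\mathbb R^{d+1}$ such that every triple in $\mathcal A$ satisfies

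$$\iint\langle w,y(w')\rangle\,\pi(dw,dw')-\frac1\theta\Big\langle\bar w,\int y\,d\nu_0\Big\rangle<\Big(1-\frac1\theta\Big)\int\langle w,y(w)\rangle\,m(dw).\tag{9}$$

Let $B=\operatorname{conv}y(S)$, which is compact. There is a kernel $\sigma$ from $B$ to $S$ such that $\int y\,d\sigma(\cdot\mid b)=b$ for all $b\in B$. Indeed, by Carathéodory's theorem, taking convex combinations of $d+2$ values of $y$ maps a compact metric space continuously onto $B$, and such a map has a Borel right inverse.

Take $G$ and $b_0$ from Lemma 5.3. Given $w$, draw $b'\sim G(\cdot\mid y(w))$ and then $w'\sim\sigma(\cdot\mid b')$. Together with $m$, this kernel defines a measure $\pi$. Let $\lambda$ be the image under $\sigma$ of the measure in Lemma 5.3, and let $\nu_0=\sigma(\cdot\mid b_0)$. This triple lies in $\mathcal A$, and

$$\mathbb E[y(w')\mid w]=\Big(1-\frac1\theta\Big)y(w)+\frac{b_0}\theta,\qquad\int y\,d\nu_0=b_0.$$

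The two sides of (9) are then equal, which is a contradiction. Hence (8) has a solution.

**Step 3: the mechanism.** Fix a solution of (8). Choose a version $\rho$ of $d\pi/d(m\otimes\lambda)$ with values in $[1,\theta']$. Then $\int\rho(w,w')\,\lambda(dw')=1$ for $m$-almost every $w$. For the remaining $w$, redefine $\rho(w,\cdot)=1/\lambda(S)$, which also lies in $[1,\theta']$. The kernel $\rho(w,w')\lambda(dw')$ is now $\varepsilon_d$-LDP on all of $S$.

Disintegrate $\|\mathbf f\|\,dF$ along $w$. This gives a probability kernel $\kappa$ from $S$ to $\mathcal X$, which we define arbitrarily on an $m$-null set. On input $x$, the mechanism draws $w'$ from $\rho(w(x),\cdot)\lambda$ and reports $Z\sim\kappa(\cdot\mid w')$. It is $\varepsilon_d$-LDP by post-processing. Let $\nu$ be the image of $\nu_0$ under $\kappa$.

For bounded $g$, put $\bar g(w')=\int g\,d\kappa(\cdot\mid w')$. Then $\int g\,d\nu=\int\bar g\,d\nu_0$, and

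$$\mathbb E[\mathbf f(X)g(Z)]=\iint w\,\bar g(w')\,\pi(dw,dw'),\qquad\mathbb E[\mathbf f(X)g(X)]=\int w'\,\bar g(w')\,m(dw').$$

Integrating $\bar g$ against (8) gives (5) for each coordinate of $\mathbf f$, and hence for all $f\in V$. ∎

## C Missing proofs of Section 6

### C.1 Proof of Lemma 6.1

Write $\theta'=e^{\varepsilon'}$. By Bayes' rule and Fubini's theorem, for almost every report the posterior of $X$ has a density that lies almost everywhere in $[b,\theta'b]$, for some $b>0$ depending on the report.

Let $\sigma^2$ be the posterior variance averaged over the coordinates. The lower bound on the density gives $\sigma^2\ge b/12$. The upper bound shows that the differential entropy is at least $-\log(\theta'b)$. That entropy is also at most $\frac d2\log(2\pi e\sigma^2)$, so $\sigma^2\ge(\theta'b)^{-2/d}/(2\pi e)$. Since $2\pi e<18$,

$$\sigma^2\ge\frac1{18}\max\big(b,(\theta'b)^{-2/d}\big)\ge\frac1{18}\,\theta'^{-2/(d+2)}.$$

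For $d=1$, the two density bounds show that the posterior expected distance to any point is at least $b/4$ and at least $1/(4\theta'b)$. It is therefore at least their geometric mean, which is $\theta'^{-1/2}/4$. Averaging over the report proves both claims. ∎

### C.2 Proof of Theorem 6.3

Choose an integer $\ell\ge1$ with $2^{-\ell}\le1/\theta$. There are $d$ items and one additive bidder, whose values $X_1,\dots,X_d$ are independent and uniform on $[0,1]$. Item $j$ goes either to this bidder or to a group of $\ell$ agents who all enjoy it. Member $l\in[\ell]$ of that group has value $2^{-l}B_{jl}$, where the $B_{jl}$ are independent fair bits. With $t_j=\sum_l2^{-l}B_{jl}$, we have $\mathcal M=\sum_j\mathbb E\max(X_j,t_j)$.

**A two-round protocol.** First, each group member sends her bit by randomized response. Let $\hat t_j$ be computed from the reported bits, so that $\mathbb E|\hat t_j-t_j|\le1/\theta$.

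Second, the bidder sends the set $\{j:X_j>\hat t_j\}$ by $\varepsilon$-LDP randomized response over the $2^d$ subsets, and receives the reported set. Her message is wrong with probability at most $(2^d-1)/\theta$.

Each agent sends one $\varepsilon$-LDP message, so the protocol is $\varepsilon$-LDP. The loss on item $j$ is at most $|\hat t_j-t_j|$ if the bidder's message is right, and at most $1$ otherwise. Hence

$$\mathcal M-\mathcal I_\varepsilon\le d\,2^d/\theta.$$

**Non-interactive reports.** Revealing all the bits to the platform can only help it. So $L\le\sum_j\mathbb E\max(\hat X_j,t_j)$, where $\hat X_j$ is the posterior mean given the bidder's report. This variable is independent of $t_j$.

Now $t_j$ is distributed as a uniform variable rounded down to a multiple of $2^{-\ell}$. Thus, for $x\in[0,1]$,

$$\int_0^1\max(x,t)\,dt-\frac1\theta\le\mathbb E\max(x,t_j)\le\int_0^1\max(x,t)\,dt.$$

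By (6) and Lemma 6.1,

$$\mathcal M-\mathcal L_{\varepsilon'}\ge d\Big(\frac1{36}e^{-2\varepsilon'/(d+2)}-\frac1\theta\Big).$$

If $\mathcal L_{\varepsilon'}$ is at least the value of the two-round protocol, then $e^{-2\varepsilon'/(d+2)}\le36(2^d+1)e^{-\varepsilon}\le e^{d+4-\varepsilon}$. This is the claim. ∎

### C.3 Proof of Proposition 6.4

For the bound on $\mathcal L_\varepsilon$, reveal $X_2$ to the platform and apply (6) and Lemma 6.1 with $d=1$.

For the bound on $\mathcal I_\varepsilon$, let $N=\lceil\theta^{1/5}\rceil$ and $\beta=2N/\theta\le4\theta^{-4/5}$. If $\beta>1$ the claim is trivial. Otherwise consider the following protocol.

1. Agent 1 announces which of $N$ equal cells of $[0,1]$ contains $X_1$.
2. Among the $N+1$ multiples of $N^{-2}$ in that closed cell, agent 2 announces the point $t$ nearest to $X_2$.
3. Agent 1 announces whether $X_1>t$. She is selected if so, and agent 2 is selected otherwise.

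Independently, with probability $\beta$, each agent ignores her value and chooses all her messages uniformly. On any transcript, the likelihood of each agent then lies in $[\beta/(2N),1]=[1/\theta,1]$. So the protocol is $\varepsilon$-LDP.

Suppose that neither agent ignores her value. Up to a null event, the wrong agent is selected only if $X_2$ lies in the announced cell and $X_1$ lies between $X_2$ and $t$. This forces $|X_1-X_2|\le N^{-2}$. Since $X_1-X_2$ has density at most $1$, the expected loss from this event is at most $N^{-4}$. The total loss is at most $2\beta+N^{-4}\le9\theta^{-4/5}$. ∎
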